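# Self-Selection with Correlated Errors: What the Winner Hides and the Top Three Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-selection (Roy) model, an agent has $k$ potential outcomes, each a linear function of covariates plus a Gaussian error. The learner sees only the largest outcome and its index. The known polynomial-time estimator for general covariates assumes *independent* errors, although their correlation is central to the model. We ask whether this guarantee extends to an unknown error covariance, and show that it does not. Telling which of two outcomes has the larger mean can require $2^{\Omega(k)}$ samples, even when the means are more than a standard deviation apart and every regularity parameter is polynomial in $k$. Next, we show that recording the *three* largest outcomes removes this barrier. The regression vectors and the full covariance can then be learned from polynomially many samples, and in polynomial time if the covariates follow an unknown log-concave law. Finally, we give a polynomial-time estimator of the regression vectors from the winner alone for a large class of covariances. This class includes equal variances with arbitrary correlations bounded away from one.

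## 1 Introduction

Self-selection arises whenever the outcome that gets recorded is chosen by comparing outcomes. A worker takes the best-paid job available (Roy, 1951), an auction reports its highest bid, and a patient dies of the earliest of several competing causes (Basu and Ghosh, 1978). Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2023) gave the first polynomial-time estimator for linear regression under this bias. They assume that the errors of the different outcomes are independent, with a common variance. In the labor market, this says that a worker's unobserved talent for one job carries no information about any other job. Roy's own conclusions about who enters which occupation depend on precisely this correlation.

Formally, an agent with covariates $x\in\mathbb R^d$ has outcomes $y=Wx+\xi\in\mathbb R^k$, where $\xi\sim\mathcal N(0,\Sigma)$. We observe $x$, $\arg\max_j y_j$ and $\max_j y_j$. When $\Sigma$ is known, the log-likelihood is concave in $W$. Concavity is lost when $\Sigma$ must be learned as well.

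This leaves two questions: i) *Can the regression vectors still be learned from polynomially many samples when the covariance is unknown?* and ii) *If not, what should be recorded instead?*

We answer both. 1) The winner alone is insufficient: estimating the regression coefficients can take exponentially many samples, regardless of computation (Theorem 1). 2) The three largest outcomes determine both $W$ and $\Sigma$ from polynomially many samples, however large $k$ is. For log-concave covariates, the estimator solves one linear system per alternative (Theorems 2 and 3). 3) The winner does suffice for $W$ when each error is positively correlated, by a constant margin, with its advantage over every other error (Theorem 4). The hard instances in 1) satisfy the assumptions of 2), so the two kinds of data are exponentially separated.

## 2 Related work

*Identification.* Basu and Ghosh (1978) and Heckman and Honoré (1990) study identifiability of the Gaussian model with two or three alternatives. Athey and Haile (2002) show that, without a parametric assumption, correlated auction values are not identified from an incomplete list of bids. These results do not address sample complexity as $k$ grows. Theorem 4 is a finite-sample form of *identification at infinity* (Chamberlain, 1986; Andrews and Schafgans, 1998), which uses extreme observations, for which selection is negligible.

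*Efficient estimation.* The closest result is the known-index theorem of Cherapanamjeri et al. (2023). For $\Sigma=\sigma^2I$, it gives polynomial time and sample complexity when the covariates are bounded and well-conditioned and every alternative is selected with non-negligible probability. For the variant in which the index is hidden, Gaitonde and Mossel (2024) allow general centered noise but require Gaussian covariates. Kalavasis, Mehrotra and Zhou (2025) relate self-selection to learning from coarse data (Fotakis et al., 2021). For coarse data, Kalavasis et al. (2026) settle mean estimation with known covariance and leave unknown covariance open, noting that the likelihood need no longer be concave. We address that question for self-selection.

*Techniques.* Our estimating equations come from Gaussian integration by parts (Stein, 1981). Similar identities were used for truncated regression by Amemiya (1973). Weights that vanish at a boundary are standard in score matching (Hyvärinen, 2007; Liu et al., 2022). The main work here is to find equations that use only three outcomes and are provably well-conditioned. For this we show that near-equality in the Brascamp–Lieb inequality forces an approximate integration by parts formula, an idea found in Courtade and Fathi (2020). Roots of Chebyshev polynomials were used for moment-matching lower bounds by Kong and Valiant (2017), among others.

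## 3 Problem Setup, and the Insufficiency of the Winner

Let $k\ge3$. The covariate $x\in\mathbb R^d$ has an unknown distribution, and
$$y=Wx+\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\text{ independent of }x.$$
The rows of $W$ are $w_1,\dots,w_k$. Order the alternatives so that $y_{I_1}>y_{I_2}>\cdots$. A *top-$\ell$ observation* is $(x,I_1,y_{I_1},\dots,I_\ell,y_{I_\ell})$, and the classical model has $\ell=1$. Samples are i.i.d. We write
$$\theta=(W,\Sigma),\qquad \theta_i=(w_i,\Sigma e_i)\in\mathbb R^{d+k},\qquad \|\theta-\theta'\|=\max_i\|\theta_i-\theta'_i\|_2 .$$
The numbers $R\ge2$ and $0<\gamma\le1/6$ below are known to the learner.

**Assumption 1 (Scale).** The first coordinate of $x$ equals $1$, and
$$\|x\|\le R,\qquad \mathbb E\,xx^\top\succeq I/R,\qquad \|w_i\|\le R,\qquad I/R\preceq\Sigma\preceq RI .$$

Nothing can be learned about an alternative that never appears in the data. The next assumption excludes this for top-one observations, as in Cherapanamjeri et al. (2023).

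**Assumption 2 (Survival).** $\mathbb P(I_1=i\mid x)\ge\gamma$ for all $i$ and $x$.

For top-three observations we ask that pairs appear together, but only on average over $x$.

**Assumption 3 (Observability).** For all $i\ne j$,
$$\mathbb P(I_1=i,\ I_2=j)\ge\gamma\qquad\text{and}\qquad\mathbb E\big[xx^\top\mathbf 1\{I_1=i\}\big]\succeq\gamma I .$$

Put $K=kdR/\gamma\ge36$. The letter $C$ denotes absolute constants, and **$a\lesssim b$ means $a\le K^Cb$**. Running times count real arithmetic operations, including exponentials.

Our first result rules out a polynomial guarantee from top-one observations, even under all three assumptions. It is proved in Appendix D.

**Theorem 1.** *For every sufficiently large $k$ there are two models with $d=1$ such that:*

1. *Both satisfy Assumptions 1–3 with $R,1/\gamma\le k^C$, and both have $\Sigma_{11}=\Sigma_{22}\ge1$.*
2. *The first has $w_1-w_2>\sqrt{\Sigma_{11}}$, and the second has $w_2-w_1>\sqrt{\Sigma_{11}}$.*
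3. *Every test between them that uses at most $2^{k/3}$ top-one observations errs with probability at least $0.45$ under one of them.*

Thus even the sign of a large average treatment effect cannot be found. The same holds after appending any further covariates with zero slopes.

It may seem that a proof must match $k$ observed densities, one for each possible winner. We avoid this by taking the second model to be the first with labels $1$ and $2$ exchanged. We then need a single model in which alternatives $1$ and $2$ have different means but almost the same observed density. The other alternatives are arranged so that their competition cancels the effect of the different means, to order $\Omega(k)$ in a Taylor expansion.

## 4 Identifiability

We now show that two more outcomes identify all parameters, with polynomial stability. Let $P_\theta$ denote the law of a top-three observation, for a fixed covariate distribution.

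**Theorem 2.** *If $\theta$ satisfies Assumptions 1 and 3, and $\theta'$ satisfies Assumption 1, then*
$$\|\theta-\theta'\|\lesssim \mathrm{TV}(P_\theta,P_{\theta'}).$$

We first record two elementary bounds. Given $x$, each difference $y_a-y_b$ has variance at least $2/R$. Hence
$$\mathbb P\Big(\min_{a\ne b}|y_a-y_b|<2\delta\ \Big|\ x\Big)\le k^2\sqrt R\,\delta\qquad(\delta>0).\tag{1}$$
Set $B=K^2$ and $\delta_0=K^{-4}$. Let $\mathcal G$ be the event that $\|y\|_\infty\le B$ and all coordinates of $y$ are at least $2\delta_0$ apart. Since $\|Wx\|_\infty\le R^2\le B-K$,
$$\mathbb P(\mathcal G^c\mid x)\le 2ke^{-K^2/(2R)}+k^2\sqrt R\,\delta_0\le\frac{\gamma}{8R^2}.\tag{2}$$

### 4.1 Linear Equations from Three Outcomes

Fix an alternative $i$. Let $\zeta=\Sigma^{-1}\xi$ and $S=(x,\zeta)$, so that
$$y_i=\langle S,\theta_i\rangle.\tag{3}$$
The vector $\zeta$ is unobserved. However, Gaussian integration by parts gives
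$$\mathbb E[f(y)\zeta\mid x]=\mathbb E[\nabla f(y)\mid x]\tag{4}$$
whenever $f$ is Lipschitz, or is a Lipschitz function times an affine one. Unmarked gradients are with respect to $y$. We therefore look for functions whose values and gradients are both observable.

Let $u=y_i-\max_{j\ne i}y_j$. Let $v$ be the gap between the two largest of $(y_j)_{j\ne i}$. Define
$$\kappa(x,y)=\big(1-e^{-u/B}\big)_+\exp\Big(-\frac{\|x\|^2+y_i^2}{2B^2}\Big),\qquad G=(\kappa x,\ \nabla\kappa)\in\mathbb R^{d+k}.$$
The weight $\kappa$ is Lipschitz and vanishes unless $i$ wins. Its first factor is log-concave in $y$, because $u$ is concave and $\log(1-e^{-u/B})$ is concave and increasing in $u>0$. Almost everywhere on $\{u>0\}$,
$$\nabla\log\kappa=\frac{e_i-e_{I_2}}{B(e^{u/B}-1)}-\frac{y_i}{B^2}e_i.\tag{5}$$
In particular, $\|G\|\lesssim1$ and $\|y_iG\|\lesssim1$.

Let $M(x)=\mathbb E[GS^\top\mid x]$ and $M=\mathbb E\,M(x)$. Applying (4) to $\kappa$ and to the coordinates of $\kappa\zeta$ gives
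$$M(x)=\mathbb E\left[\kappa\begin{pmatrix}xx^\top&x\zeta^\top\\ \zeta x^\top&\zeta\zeta^\top-\Sigma^{-1}\end{pmatrix}\ \middle|\ x\right].\tag{6}$$

The function $G$ jumps when $i$ takes the lead, and also when the second and third alternatives change places. We cut it off near these ties, which is where the third outcome is used. For $0<\delta\le1$, set
$$\eta_\delta(s)=\min\{1,(s/\delta-1)_+\},\qquad G_\delta=\eta_\delta(u)\eta_\delta(v)G,$$
$$q_\delta=y_iG_\delta,\qquad J_\delta=\big[\,G_\delta x^\top\ \ \nabla G_\delta\,\big]\in\mathbb R^{(d+k)\times(d+k)},$$
where $\nabla G_\delta$ is the Jacobian.

**Lemma 1.** *The statistics $q_\delta$ and $J_\delta$ are explicit functions of a top-three observation. Under Assumption 1, $\|q_\delta\|\lesssim1$, $\|J_\delta\|\lesssim1/\delta$, and for every $x$,*
$$\mathbb E[q_\delta\mid x]=\mathbb E[J_\delta\mid x]\,\theta_i,\qquad \big\|\mathbb E[J_\delta\mid x]-M(x)\big\|\lesssim\sqrt\delta .$$

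*Proof.* Both statistics vanish if $I_1\ne i$. If $I_1=i$, then $u=y_{I_1}-y_{I_2}$ and $v=y_{I_2}-y_{I_3}$, and the three indices are almost surely locally constant in $y$. Together with (5), this expresses $G_\delta$ and its Jacobian through the observation.

The cutoffs vanish near every discontinuity of $G$. So $G_\delta$ is Lipschitz in $y$ with constant $\lesssim1/\delta$, which gives the norm bounds. By (4),
$$\mathbb E[J_\delta\mid x]=\mathbb E[G_\delta S^\top\mid x],$$
and the identity follows from (3). Finally, $G_\delta=G$ outside the event in (1). The last bound follows from Cauchy–Schwarz and $\mathbb E[\|S\|^2\mid x]\lesssim1$. ∎

The equations of Lemma 1 are exact for every $\delta$. It remains to show that they determine $\theta_i$ stably.

### 4.2 The Case of Log-Concave Covariates

We call the covariates *log-concave* if $d=1$ or $(x_2,\dots,x_d)$ has a log-concave density. Let $Z=\mathbb E\kappa$, and let $Q$ be the law of $(x,\xi)$ reweighted by $\kappa/Z$.

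Before reweighting, $\langle c,\zeta\rangle$ has variance $c^\top\Sigma^{-1}c$. The key lemma says that reweighting reduces this variance by an inverse-polynomial amount in every direction.

For a unit vector $c\in\mathbb R^k$, choose $j(c)\ne i$ such that
$$\max\{|c_i|,\ |c_i-c_{j(c)}|\}\ge\frac1{2\sqrt k}.\tag{7}$$
This is possible because $\|c\|_\infty\ge1/\sqrt k$.

**Lemma 2.** *Suppose that the bounds on $\|x\|$, $W$ and $\Sigma$ in Assumption 1 hold, and that $x$ is log-concave or deterministic. Let $c$ be a unit vector with $\mathbb P(I_1=i,I_2=j(c))\ge\gamma/2$. Then*
$$Z\gtrsim1\qquad\text{and}\qquad c^\top\Sigma^{-1}c-\mathrm{Var}_Q\langle c,\zeta\rangle\gtrsim1 .$$

We prove Lemma 2 in Appendix A. Here we use it to invert $M$, whose blocks in (6) we denote by $M_{11},M_{12},M_{21},M_{22}$.

**Lemma 3.** *Under Assumptions 1 and 3, $\|M\|\lesssim1$ and $\|M_{11}^{-1}\|\lesssim1$. If the covariates are log-concave, then also $\|M^{-1}\|\lesssim1$.*

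*Proof.* The first bound is immediate from (6). On $\mathcal G\cap\{I_1=i\}$ we have $\kappa\ge(1-e^{-2\delta_0/B})/e\gtrsim1$. For a unit vector $b$, Assumption 3 and (2) therefore give
$$b^\top M_{11}b\gtrsim\mathbb E\big[\langle b,x\rangle^2\mathbf 1\{I_1=i\}\mathbf 1_{\mathcal G}\big]\ge\gamma-\gamma/8 .$$

Now consider the Schur complement $H=M_{22}-M_{21}M_{11}^{-1}M_{12}$. For a unit vector $c$,
$$-c^\top Hc=Z\Big(c^\top\Sigma^{-1}c-\min_b\mathbb E_Q\big(\langle c,\zeta\rangle-\langle b,x\rangle\big)^2\Big).$$
Since $x$ contains an intercept, the minimum is at most $\mathrm{Var}_Q\langle c,\zeta\rangle$. For log-concave covariates, Lemma 2 gives $-c^\top Hc\gtrsim1$. Thus $\|H^{-1}\|\lesssim1$, and the block inversion formula finishes the proof. ∎

### 4.3 Identifiability: Arbitrary Covariates

For general covariates, we apply Lemma 2 separately at each value of $x$.

*Proof of Theorem 2.* Fix $i$, and write $\nu=\theta_i-\theta_i'=(b,c)$. Expectations are under $\theta$ unless stated otherwise. We first show that
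$$\|\nu\|\lesssim\mathbb E\|M(x)\nu\|.\tag{8}$$

Let $Z_x$ and $Q_x$ be the versions of $Z$ and $Q$ conditional on $x$. Put
$$a_x=\mathbb E_{Q_x}\langle c,\zeta\rangle,\qquad \rho_x=Z_x\big(\langle b,x\rangle+a_x\big).$$
By (6), $M(x)\nu=(\rho_xx,\ r_x)$ for a vector $r_x\in\mathbb R^k$ satisfying
$$\langle c,r_x\rangle=Z_x\Big(\langle b,x\rangle a_x+\mathbb E_{Q_x}\langle c,\zeta\rangle^2-c^\top\Sigma^{-1}c\Big).$$
Consequently,
$$Z_x\Big(c^\top\Sigma^{-1}c-\mathrm{Var}_{Q_x}\langle c,\zeta\rangle\Big)=a_x\rho_x-\langle c,r_x\rangle.\tag{9}$$

Suppose $c\ne0$, and let $j=j(c/\|c\|)$. By Assumption 3, the set of $x$ with $\mathbb P(I_1=i,I_2=j\mid x)\ge\gamma/2$ has probability at least $\gamma/2$. For such $x$, Lemma 2 shows that $Z_x\gtrsim1$ and that the left side of (9) is $\gtrsim\|c\|^2$.

For the right side, we have $|a_x|\lesssim\|c\|$. Also $|\rho_x|$ and $\|r_x\|$ are at most $\|M(x)\nu\|$, because $x_1=1$. Hence $\|c\|\lesssim\|M(x)\nu\|$ on this set, and so
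$$\|c\|\lesssim\mathbb E\|M(x)\nu\|.$$
This also holds if $c=0$. The first block of $\mathbb E\,M(x)\nu$ is $M_{11}b+M_{12}c$, so Lemma 3 gives $\|b\|\lesssim\mathbb E\|M(x)\nu\|+\|c\|$. This proves (8).

Choose $\delta=K^{-C_1}$, with $C_1$ a sufficiently large absolute constant. Then (8) and Lemma 1 give
$$\|\nu\|\lesssim\mathbb E\big\|\mathbb E[J_\delta\mid x]\nu\big\|.$$
The statistic $q_\delta-J_\delta\theta_i'$ has norm $\lesssim1$. Given $x$, its mean is $0$ under $\theta'$ and $\mathbb E[J_\delta\mid x]\nu$ under $\theta$. Therefore
$$\big\|\mathbb E[J_\delta\mid x]\nu\big\|\lesssim\mathrm{TV}\big(P_\theta(\cdot\mid x),P_{\theta'}(\cdot\mid x)\big).$$
Averaging over $x$ completes the proof. ∎

## 5 Finite-sample Guarantees

We now pass from identifiability to estimation. The following theorem is proved in Appendix B.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and let $\varepsilon,\beta\in(0,1/2]$. From $N$ top-three observations, one can find $\hat\theta$ with $\|\hat\theta-\theta\|\le\varepsilon$ with probability at least $1-\beta$ in each of the following cases.*

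*(a) The covariate distribution is arbitrary and $N\ge K^C\varepsilon^{-2}\log\frac1{\varepsilon\beta}$.*

*(b) The covariates are log-concave and $N\ge K^C\varepsilon^{-2}\log\frac1\beta$. In this case the estimator takes time $N\cdot\mathrm{poly}(k,d)$ and is given by*
$$\hat\theta_i=\Big(\sum_{n=1}^NJ_\delta^{(n)}\Big)^{-1}\sum_{n=1}^Nq_\delta^{(n)},\qquad\delta=K^{-C_1}.$$

Neither estimator needs to know the covariate distribution. The rate $\varepsilon^{-2}$ is necessary even when all $k$ outcomes are seen. The models of Theorem 1 fall under case (b), so two additional outcomes reduce their sample complexity from exponential to polynomial.

Theorem 1 leaves room for positive results from the winner alone under restrictions on $\Sigma$. We say that $\Sigma$ has *margin* $\tau\in(0,1]$ if
$$\mathrm{Corr}(\xi_i,\ \xi_i-\xi_j)\ge\tau\qquad\text{for all }i\ne j.$$
In words, agents who are unusually good at $i$ tend to be better at $i$ than at anything else. Equal variances with correlations at most $\rho<1$ give margin $\sqrt{(1-\rho)/2}$. The next theorem is proved in Appendix C.

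**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\Sigma$ has a known margin $\tau$, and each $\Sigma_{ii}$ is known within a factor of four. For $\varepsilon\in(0,1/2]$, an algorithm using $(K/\varepsilon)^{C/\tau^2}$ time and top-one observations returns $\hat W$ with $\max_i\|\hat w_i-w_i\|\le\varepsilon$, with probability at least $9/10$.*

For constant margin, this extends polynomial-time estimation from independent errors to unknown correlated errors, with no log-concavity assumption.

## 6 Conclusions and Future Directions

With an unknown error covariance, the classical self-selection data do not support polynomial-sample estimation of the regression coefficients. A constant margin restores it. So does recording three outcomes, which also reveals the covariance.

Three questions remain open. We do not determine whether two outcomes suffice. The estimator of Theorem 3(a) is not computationally efficient. Finally, the covariances in Theorem 1 have polynomially large condition number, and we do not know whether a constant condition number can replace the margin in Theorem 4.

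## References

- T. Amemiya. Regression analysis when the dependent variable is truncated normal. *Econometrica*, 1973.
- D. Andrews and M. Schafgans. Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 1998.
- S. Athey and P. Haile. Identification of standard auction models. *Econometrica*, 2002.
- A. Basu and J. Ghosh. Identifiability of the multinormal and other distributions under competing risks model. *Journal of Multivariate Analysis*, 1978.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.
- G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 1986.
- Y. Cherapanamjeri, C. Daskalakis, A. Ilyas and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023.
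- T. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. *Journal of Functional Analysis*, 2020.
- D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.
- J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. Preprint, 2024.
- A. Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis*, 2007.
- A. Kalavasis, A. Mehrotra and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases and beyond. Preprint, 2025.
- A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou and Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341, 2026.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.
- S. Liu, T. Kanamori and D. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 2022.
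- A. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 1951.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Variance Reduction – Proof of Lemma 2

We use the following form of the inequality of Brascamp and Lieb (1976). Suppose a probability density is proportional to $e^{-z^\top\Lambda z/2}L(z)$, where $\Lambda\succ0$ and $L\ge0$ is log-concave. Then every Lipschitz function $f$ satisfies
$$\mathrm{Var}\,f\le\mathbb E\langle\nabla_z f,\Lambda^{-1}\nabla_z f\rangle.$$

Write $j=j(c)$ and $E=\mathcal G\cap\{I_1=i,I_2=j\}$. By (2), $\mathbb P(E)\ge\gamma/4$. Since $\kappa\gtrsim1$ on $E$, we get $Z\gtrsim1$. Also $Z\le1$.

**Step 1: a positive semidefinite form.** Let $\tilde x=(x_2,\dots,x_d)$. These coordinates are omitted if $x$ is deterministic. In the coordinates $(\tilde x,\xi)$, the law $Q$ has the form above with $\Lambda=\mathrm{diag}(B^{-2}I,\Sigma^{-1})$. Define
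$$\mathcal E(f,h)=\mathbb E_Q\big[B^2\langle\nabla_{\tilde x}f,\nabla_{\tilde x}h\rangle+\langle\nabla_\xi f,\Sigma\nabla_\xi h\rangle\big],\qquad \mathcal D(f,h)=\mathcal E(f,h)-\mathrm{Cov}_Q(f,h).$$
By Brascamp–Lieb, $\mathcal D$ is positive semidefinite on Lipschitz functions.

Put $t=\langle c,\zeta\rangle$. The quantity we must bound from below is $\mathcal D(t,t)$. By Cauchy–Schwarz, every Lipschitz $h$ satisfies
$$\mathcal D(t,h)^2\le\mathcal D(t,t)\,\mathcal D(h,h)\le\mathcal D(t,t)\,\mathcal E(h,h).\tag{10}$$

**Step 2: integration by parts.** Let $A=\langle c,\nabla\log\kappa\rangle$ on $\{u>0\}$, and let $a=\mathbb E_QA$. Then $|a|\le\mathbb E\|\nabla\kappa\|/Z\lesssim1$.

Let $h$ be a bounded Lipschitz function of $y$. Applying (4) to $\kappa h$ gives
$$\mathbb E_Q[th]=\mathbb E_Q\langle c,\nabla h\rangle+\mathbb E_Q[hA].$$
Taking $h=1$ shows that $\mathbb E_Qt=a$. Since $\mathcal E(t,h)=\mathbb E_Q\langle c,\nabla h\rangle$, we conclude that
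$$\mathcal D(t,h)=-\mathbb E_Q[h(A-a)].$$

Choose $h=\chi\cdot(A-a)$, where
$$\chi=\eta_{\delta_0}(u)\,\eta_{\delta_0}(v)\,\min\{1,(2-|y_i|/B)_+\},$$
and set $h=0$ where $\chi=0$. On the support of $\chi$ we have $u,v\ge\delta_0$ and $|y_i|\le2B$, and $I_2$ is locally constant. By (5), $h$ is bounded and has Lipschitz constant $\lesssim1$. Hence $\mathcal E(h,h)\lesssim1$.

On $E$ we have $\chi=1$ and $\kappa/Z\gtrsim1$. So (10) yields
$$\mathcal D(t,t)\gtrsim\Big(\mathbb E\big[(A-a)^2\mathbf 1_E\big]\Big)^2.\tag{11}$$

**Step 3: $A$ is not nearly constant on $E$.** On $E$ we have $u=y_i-y_j\in(0,2B]$ and $A-a=F(y_i,u)$, where
$$F(s,u)=\frac{c_i-c_j}{B(e^{u/B}-1)}-\frac{c_is}{B^2}-a .$$
On $\mathbb R\times(0,2B]$, the function $F$ is monotone in each argument, with
$$|\partial_sF|=\frac{|c_i|}{B^2},\qquad|\partial_uF|\ge\frac{|c_i-c_j|}{e^2B^2}.$$
By (7), one of these two derivatives is $\gtrsim1$ in absolute value throughout.

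Each of $y_i$ and $y_i-y_j$, conditioned on $x$ and on the other, is Gaussian with variance at least $1/(2R)$. This follows from $\Sigma\succeq I/R$. Both conditional densities are therefore at most $\sqrt R$. Integrating first over the argument with the large derivative gives
$$\mathbb P\big(E\cap\{|A-a|\le r\}\big)\lesssim r\qquad(r>0).$$
For some $r\gtrsim1$, this probability is at most $\gamma/8$. Then $\mathbb E[(A-a)^2\mathbf 1_E]\ge r^2\gamma/8\gtrsim1$, and (11) proves the lemma. ∎

## B Estimation from Three Outcomes – Proof of Theorem 3

Let $s=\varepsilon K^{-C_2}$, where $C_2$ is a sufficiently large absolute constant.

**Part (a).** We use a minimum-distance estimator (Yatracos, 1985), computed conditionally on the covariates.

Consider the parameters that satisfy the bounds on $W$ and $\Sigma$ in Assumption 1. On this set, the formula for the Gaussian KL divergence, Pinsker's inequality and data processing give $\mathrm{TV}(P_{\theta'},P_{\theta''})\lesssim\|\theta'-\theta''\|$. So the set has a finite net $\mathcal V$, independent of the covariate law, with $\log|\mathcal V|\lesssim\log(1/\varepsilon)$, that contains some $\theta^\circ$ with $\mathrm{TV}(P_\theta,P_{\theta^\circ})\le s$.

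Write an observation as $(x,o)$. Let $\mathcal A$ consist of the sets
$$\{(x,o):p_{\theta'}(o\mid x)>p_{\theta''}(o\mid x)\},\qquad\theta',\theta''\in\mathcal V,$$
where $p_{\theta'}(o\mid x)$ is the conditional density. Let $\hat\theta\in\mathcal V$ minimize
$$D(\theta')=\max_{A\in\mathcal A}\Big|\frac1N\sum_{n=1}^N\big(\mathbf 1_A(x^{(n)},o^{(n)})-P_{\theta'}(A\mid x^{(n)})\big)\Big|.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ each of these averages is within $s$ of its mean $P_\theta(A)-P_{\theta'}(A)$. On this event, $D(\hat\theta)\le D(\theta^\circ)\le2s$.

The distance $\mathrm{TV}(P_{\hat\theta},P_{\theta^\circ})$ is attained on a set in $\mathcal A$, so it is at most $D(\hat\theta)+2s\le4s$. Hence $\mathrm{TV}(P_{\hat\theta},P_\theta)\le5s$, and Theorem 2 gives $\|\hat\theta-\theta\|\le\varepsilon$.

**Part (b).** By Lemmas 1 and 3, $\|(\mathbb EJ_\delta)^{-1}\|\lesssim1$ once $C_1$ is large enough. Fix this $C_1$. Then $J_\delta$ and $q_\delta$ have norms $\lesssim1$.

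Let $\hat J$ and $\hat q$ be their empirical means. By Hoeffding's inequality, with probability at least $1-\beta$ we have $\|\hat J-\mathbb EJ_\delta\|\le s$ and $\|\hat q-\mathbb Eq_\delta\|\le s$ for all $i$. On this event $\|\hat J^{-1}\|\le2\|(\mathbb EJ_\delta)^{-1}\|$. Since $\mathbb Eq_\delta=(\mathbb EJ_\delta)\theta_i$,
$$\hat\theta_i-\theta_i=\hat J^{-1}\big((\hat q-\mathbb Eq_\delta)-(\hat J-\mathbb EJ_\delta)\theta_i\big).$$
This vector has norm $\lesssim s$, which is at most $\varepsilon$ for large $C_2$. ∎

## C Estimation from the Winner – Proof of Theorem 4

Fix $i$, and write $\sigma_i=\sqrt{\Sigma_{ii}}$. We know a number $s_i$ with $s_i\le\sigma_i\le2s_i$. Put
$$\eta=\varepsilon K^{-5},\qquad t=\frac{\sqrt{2\log(1/\gamma)}+\sqrt{2\log(k/\eta)}}{\tau},\qquad\lambda_0=\frac t{s_i}.$$
For $\lambda\in\{\lambda_0,2\lambda_0\}$ we have $t\le\lambda\sigma_i\le4t$. Define $w^\lambda=w_i+(\lambda\sigma_i^2/2)e_1$. Since $w_i=2w^{\lambda_0}-w^{2\lambda_0}$, it suffices to estimate each $w^\lambda$ within $\varepsilon/3$.

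**Tilting removes the selection.** Let
$$U=\mathbf 1\{I_1=i\}\,e^{\lambda(y_i-\langle w^\lambda,x\rangle)}=\mathbf 1\{I_1=i\}\,e^{\lambda\xi_i-\lambda^2\sigma_i^2/2}.$$
By a Gaussian change of measure, $\mathbb E[U\mid x]$ is the probability that $i$ wins after the mean of $y$ is shifted by $\lambda\Sigma e_i$.

By Assumption 2, the conditional mean of $y_i-y_j$ is at least $-\sqrt{2\log(1/\gamma)}$ times its standard deviation. In the same units, the shift adds $\lambda\sigma_i\,\mathrm{Corr}(\xi_i,\xi_i-\xi_j)\ge t\tau$. A Gaussian tail bound and a union bound over $j$ give
$$1-\eta\le\mathbb E[U\mid x]\le1.$$
Moreover, $\mathbb EU^2\le e^{\lambda^2\sigma_i^2}\le e^{16t^2}\le(K/\varepsilon)^{C/\tau^2}$.

**A convex program.** Let $\hat{\mathbb E}$ denote the empirical mean. We minimize
$$\hat{\mathbb E}\big[\mathbf 1\{I_1=i\}e^{\lambda(y_i-\langle w,x\rangle)}+\lambda\langle w,x\rangle\big]$$
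to accuracy $\eta^2$ over the ball $\|w\|\le R+2t\sqrt R$, which contains $w^\lambda$. In the variable $b=\lambda(w-w^\lambda)$, the objective equals a constant plus
$$L(b)=\hat{\mathbb E}\big[Ue^{-\langle b,x\rangle}+\langle b,x\rangle\big].$$

By Chebyshev's inequality, $(K/\varepsilon)^{C/\tau^2}$ samples ensure that, with probability at least $1-1/(20k)$,
$$\|\nabla_b L(0)\|=\|\hat{\mathbb E}(1-U)x\|\le2R\eta,\qquad\hat{\mathbb E}\,Uxx^\top\succeq\frac I{2R}.$$
On this event $\nabla_b^2L\succeq I/(6R)$ for $\|b\|\le1/R$. Let $r=48R^2\eta\le1/R$. For $\|b\|=r$,
$$L(b)-L(0)\ge\frac{r^2}{12R}-2R\eta r=96R^3\eta^2>\eta^2 .$$
By convexity, the same holds for all $\|b\|\ge r$. The computed point is therefore within $r/\lambda\le r\sqrt R\le\varepsilon/3$ of $w^\lambda$.

On the same event $\hat{\mathbb E}U\le2$, so $|L|\le\exp(\mathrm{poly}(K,t))$ on the ball. The ellipsoid method thus reaches the required accuracy within the stated time. A union bound over the $2k$ programs completes the proof. ∎

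## D Proof of the Lower Bound – Theorem 1

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $m=\lfloor(k-4)/2\rfloor$, which we assume to be large. We first construct two lists whose first $m$ power sums agree, except for the first one.

**Lemma 4.** *Let $\Delta=1/(2m^2)$. There are $a_1,\dots,a_m,b_1,\dots,b_m\in[-1,1]$ such that*
$$\sum_lb_l-\sum_la_l=\Delta,\qquad\sum_lb_l^r=\sum_la_l^r\quad(2\le r\le m).$$

*Proof.* Let $T$ be the Chebyshev polynomial of degree $m$, and let the $a_l$ be its roots. For a polynomial $p$, define $(\mathsf Sp)(z)=(p(z)-p(0))/z$. If $\deg p\le m$, Markov's inequality for polynomials gives $\|\mathsf Sp\|\le\|p'\|\le m^2\|p\|$ in the supremum norm on $[-1,1]$. Set
$$P=\sum_{r=0}^m\frac{(-\Delta)^r}{r!}\mathsf S^rT .$$
Then $P$ has the same leading term as $T$, and $\|P-T\|\le e^{1/2}-1<1$. Since $T$ alternates between $\pm1$ at $m+1$ points of $[-1,1]$, the polynomial $P$ has $m$ roots $b_l$ in that interval.

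By construction, $P(z)=T(z)e^{-\Delta/z}+O(1/z)$ as $z\to\infty$. Therefore
$$-\sum_{r\ge1}\frac{\sum_lb_l^r-\sum_la_l^r}{rz^r}=\log\frac{P(z)}{T(z)}=-\frac\Delta z+O(z^{-m-1}).$$
Comparing coefficients proves the lemma. ∎

**The construction.** Let
$$\alpha=\Phi^{-1}(1-1/m),\qquad f(t)=\log\Phi(\alpha+t),\qquad\sigma=\frac{2m}{f'(0)\Delta}.$$
We have $1\le\alpha\le\sqrt{2\log m}$ and $\phi(\alpha)\ge\alpha(1-\Phi(\alpha))\ge1/m$. So $f'(0)\in[1/m,1]$ and $4m^3\le\sigma\le4m^4$.

Let $g_1,\dots,g_k$ be independent standard normals, and put $z=\sigma+\sigma g_1$. Define
$$Y_1=z,\qquad Y_2=-z,\qquad Y_3=4z+g_3,\qquad Y_4=-4z+g_4 .$$
Next, add $2m$ *competitors*, one for each pair $(p,q)$ of the form $(a_l/m,\,2/m)$ or $(2/m,\,b_l/m)$:
$$Y_j=\frac{(q-p)z+2(g_j-\alpha)}{p+q}.$$
Here $1/m\le p+q\le3/m$, and the coefficient of $z$ has absolute value at most $3$. If $k$ is odd, also add $Y_k=g_k$.

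The first model is $y=Y+g_2\mathbf 1$, with $x\equiv1$. The second model exchanges coordinates $1$ and $2$. In the first model, $w_1-w_2=2\sigma$ and $\Sigma_{11}=\Sigma_{22}=\sigma^2+1$. This proves item 2.

**The assumptions hold.** The means, and the coefficients of $\xi$ in terms of $g$, are all $O(m^4)$. Conversely, $g_2=(\xi_1+\xi_2)/2$ and $\sigma g_1=(\xi_1-\xi_2)/2$. Every other $g_j$ is then a combination of $\xi_1,\xi_2,\xi_j$ with coefficients $O(1)$. Hence Assumption 1 holds with $R\le k^C$.

The rankings of $y$ and $Y$ coincide. Condition on any $z\in[-1,1]$, so that the $Y_j$ with $j\ge3$ are independent. Each competitor has the following two properties.

- It lies below $-1$ with probability at least $\Phi(\alpha-6/m)\ge1-4/m$.
- It lies in any given unit interval in $[-5,5]$ with probability at least $1/(4m^2)$. Indeed, this asks $g_j$ to lie in an interval of length at least $1/(2m)$ within distance $12/m$ of $\alpha$, where its density is at least $1/(2m)$.

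For the at most three other alternatives $j\ge3$, both probabilities are bounded below by a positive constant.

Now fix an ordered pair of alternatives. We make it the top two as follows.

- Require every alternative $j\ge3$ outside the pair to lie below $-1$.
- Require $|z|\in[1/2,1]$. If the pair meets $\{1,2\}$, fix the sign of $z$ so that its first member in $\{1,2\}$ is positive.
- If exactly one member is outside $\{1,2\}$, place it in $[2,3]$ if it comes first, and in $(-1/2,1/2)$ if it comes second.
- If both members are outside $\{1,2\}$, place them in $[4,5]$ and $[2,3]$, in order.

The density of $z$ on $[-1,1]$ is at least $\phi(2)/\sigma$. So this event has probability $\Omega(\sigma^{-1}m^{-4})=\Omega(m^{-8})$. Since $x\equiv1$, Assumptions 2 and 3 follow. This proves item 1.

**The models are indistinguishable.** A top-one observation of $y$ is obtained from one of $Y$ by adding independent noise to the winning value. It therefore suffices to consider $Y$.

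Exchanging labels $1$ and $2$ does not affect an observation won by any other alternative. Let $H_1$ and $H_2$ be the sub-probability densities of the winning value on $\{I_1=1\}$ and $\{I_1=2\}$. Both vanish on $s<0$. The total variation distance between single observations from the two models is thus at most $\int_0^\infty|H_1-H_2|$.

If $z=s$, a competitor lies below $s$ exactly when $g_j<\alpha+ps$. If $z=-s$, it lies below $s$ exactly when $g_j<\alpha+qs$. For $s>0$, it follows that
$$H_1(s)=\frac{V(s)}\sigma\,\phi\Big(\frac s\sigma-1\Big)\prod_l\Phi\Big(\alpha+\frac{a_ls}m\Big),$$
$$H_2(s)=\frac{V(s)}\sigma\,\phi\Big(\frac s\sigma+1\Big)\prod_l\Phi\Big(\alpha+\frac{b_ls}m\Big).$$
The common factor is $V(s)=\Phi(-3s)\Phi(5s)\Phi(\alpha+2s/m)^m$, multiplied by $\Phi(s)$ if $k$ is odd. Hence
$$\log\frac{H_2(s)}{H_1(s)}=-\frac{2s}\sigma+\sum_l\Big(f\Big(\frac{b_ls}m\Big)-f\Big(\frac{a_ls}m\Big)\Big).\tag{12}$$

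For complex $|t|\le1/2$ we have $|\phi(\alpha+t)|\le e^{1/8}/\sqrt{2\pi}<1/2$, and so $|\Phi(\alpha+t)-1|\le1/4+1/m\le1/2$. Thus $f$ is analytic and bounded by $1$ on this disc. By Cauchy's estimates, its $r$-th Taylor coefficient is at most $2^r$ in absolute value.

Expand (12) in powers of $s$ for $0<s\le m/4$. The constant terms cancel. The linear coefficient is $-2/\sigma+f'(0)\Delta/m$, which is zero by the choice of $\sigma$. The terms of degrees $2$ through $m$ vanish by Lemma 4. Therefore
$$\Big|\log\frac{H_2(s)}{H_1(s)}\Big|\le2m\sum_{r>m}\Big(\frac{2s}m\Big)^r\le2m\,2^{-m}.$$
For $s>m/4$ we have $V(s)\le\Phi(-3m/4)\le e^{-m^2/4}$. Combining the two ranges,
$$\int_0^\infty|H_1-H_2|\le4m\,2^{-m}+e^{-m^2/4}\le\frac{2^{-k/3}}{10}$$
for large $k$.

The laws of at most $2^{k/3}$ observations are therefore within total variation distance $1/10$. The two error probabilities of any test sum to at least $9/10$, which proves item 3. ∎
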